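# Coresets for Discrete Integration over Minkowski Sums

Claude

*Autonomous unpublished manuscript*

> "'Can you do Addition?' the White Queen asked. 'What's one and one and one and one and one and one and one and one and one and one?' 'I don't know,' said Alice. 'I lost count.'"
>
> – Through the Looking-Glass, Lewis Carroll

## Abstract

Let $P=P_1+\dots+P_n$ be the Minkowski sum, with multiplicities, of point sets of total size $N$ in $\mathbb R^d$, where $d$ is fixed. Although $P$ can be exponentially large, we show that it has a weighted subset of size polynomial in $N/\varepsilon$ that approximates $\sum_{p\in P}f(p)$ within a factor $1\pm\varepsilon$, simultaneously for *all* non-negative quasi-convex functions $f$. The subset can be computed in deterministic polynomial time. We also characterize the point sets that have small coresets for this family.

As an application, we get a deterministic FPTAS for counting the vectors $x\in\{0,1\}^n$ for which $\sum_i x_iv_i$ falls outside a convex set given only by a membership oracle.

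## 1 Introduction

Har-Peled [Har06] showed that every point set $P$ on the line has an $\varepsilon$-coreset of size $O(\varepsilon^{-1}\log|P|)$ for the non-negative functions that first decrease and then increase. In $\mathbb R^d$ their counterparts are the *quasi-convex* functions, that is, those with convex sublevel sets. The theorem fails completely in the plane: if $P$ lies on a circle, no point can be dropped.

However, a logarithmic bound is most valuable when $P$ is too large to write down, and such sets have structure. The basic example is the multiset of the $2^n$ subset sums of $n$ numbers, which by [Har06] has a coreset of size $O(n/\varepsilon)$. We ask whether this consequence survives in higher dimensions.

**Problem 1.1** *Let $P_1,\dots,P_n\subseteq\mathbb R^d$ be multisets of total size $N$, and let $P$ be the multiset of all sums $x_1+\dots+x_n$ with $x_i\in P_i$. Does $P$ have an $\varepsilon$-coreset of size polynomial in $N/\varepsilon$ for all non-negative quasi-convex functions? Can one find it without listing $P$?*

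The answer to both questions is yes, in every fixed dimension, with no assumption on the magnitude or position of the points (Theorem 6.5). The usual sampling bounds do not give this. The $2^n$ subset sums of planar vectors can form a square grid, which has exponentially many points in convex position. Thus convex sets have exponential VC dimension even when restricted to $P$.

For $d=1$ the problem is essentially that of counting knapsack solutions. Dyer [Dye03] gave a randomized scheme based on a rounding that we also use, and deterministic schemes are due to Gopalan *et al.* [GKM10] and Štefankovič *et al.* [ŠVV12]. The former also count the solutions of $k$ knapsack constraints, in time exponential in $k$. For the outside of an explicitly given polytope, a randomized scheme follows from [Dye03, KLM89]. Halman *et al.* [HKL+14] handle functions given by an oracle, but need a scalar state. For a related control problem, a two-dimensional state rules out an approximation scheme [HN19]. For $d\ge2$, we know of no earlier polynomial-time relative-error algorithm, even a randomized one, for the outside of an arbitrary convex set.

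The closest geometric result is due to Fox *et al.* [FKS23]; see also [GK25]. They prove that a random subset sum lies in a given set in convex position with probability at most $O(\rho^{c_d})$, where $\rho$ is its largest point probability. We need such a bound for sets that are only roughly in convex position, in the sense that each point can be cut off together with few others. Here "few" may still be exponentially many. We also need the bound to hold far out in the tails.

Our approach starts from a parameter, the *cover number*, which determines the coreset size of every point set up to a polynomial (Theorem 4.4). To bound it for sums we count combinatorial cubes, as in [FKS23]. It is no longer enough that some vertex of a projected cube lies in the convex hull of the others. We find a vertex in the convex hull of *nearly antipodal* vertices, and show that such pairs are too weakly correlated to be cut off together.

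Section 2 fixes notation, and Section 3 treats monotone, convex and concave functions. The cover number is studied in Section 4, and sets that are roughly in convex position in Section 5. Section 6 contains the main result and its applications, and Section 7 lists open problems.

## 2 Preliminaries

The dimension $d$ is fixed. Constants in $O(\cdot)$ may depend on $d$, except those in exponents. We assume $0<\varepsilon\le1/2$ and $|P|\ge2$. Point sets are multisets, and halfspaces are closed unless stated otherwise.

For a positively weighted set $S$, write $f(S)=\sum_{p\in S}w(p)f(p)$, and let $S(X)$ be the weight of $S$ in a region $X$. A weighted subset $S\subseteq P$ is an *$\varepsilon$-coreset* for a family $\mathcal F$ if $|f(S)-f(P)|\le\varepsilon f(P)$ for all $f\in\mathcal F$.

Let $\mathcal F_{\rm qc}$ be the family of non-negative quasi-convex functions on $\mathbb R^d$. Since $f(S)=\int_0^\infty S(\{f>t\})\,dt$, we have the following.

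**Observation 2.1** *$S$ is an $\varepsilon$-coreset for $\mathcal F_{\rm qc}$ if and only if $|S(K^c)-P(K^c)|\le\varepsilon P(K^c)$ for every convex set $K$, where $K^c=\mathbb R^d\setminus K$.*

An element of $P=P_1+\dots+P_n$ is identified with its tuple $x=(x_1,\dots,x_n)$, and is located at $\sum_i x_i$. Note that $\log_2|P|\le N$. For $u\in\mathbb R^d$, the *slack* of $a\in P_i$ is $s_i^u(a)=\max_{b\in P_i}\langle u,b-a\rangle\ge0$. The total slack $s^u(x)=\sum_i s^u_i(x_i)$ is an affine function of the location of $x$.

Besides the $\varepsilon$-net and $\varepsilon$-approximation theorems [Mat99], we use three standard tools.

**(T1) Cuttings** [CF90, Mat91]. Given a multiset of $k$ hyperplanes in $\mathbb R^{d+1}$ and $0<\delta\le1$, the space can be covered by $O(\delta^{-d-1})$ possibly unbounded simplices, the interior of each meeting at most $\delta k$ of the hyperplanes.

**(T2) Deterministic approximations** [CM96]. Call an intersection of at most $2d+1$ open or closed halfspaces a *cell*. Given a weighted set $T$ and $0<\gamma<1$, one can compute in deterministic polynomial time a weighted subset of size $O(\gamma^{-2}\log(2/\gamma))$ that has the correct weight in every cell, up to $\gamma$ times the total weight. (Weights are handled by rounding and replicating points.)

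**(T3) Hypercontractivity** [OD14]. Let $x\in\{0,1\}^n$ be uniform. Form $y$ by keeping each coordinate with probability $\rho$, independently, and resampling it otherwise. If $q\ge2$ and $\rho^2\le1/(q-1)$, then $\Pr[x\in B,\ y\in B']\le\Pr[B]^{1-1/q}\Pr[B']^{1/2}$ for all sets $B,B'$.

## 3 Basic coresets for sums

### 3.1 Monotone functions

Not every result on the line carries over to sums.

**Lemma 3.1** *There is a sum of $n$ two-point sets in the plane for which any $\varepsilon$-coreset for the coordinatewise increasing functions contains all $2^n$ points.*

*Proof:* Let $P_i=\{(0,0),(2^i,-2^i)\}$. The sums are distinct and pairwise incomparable. The indicator of the closed upper quadrant at $p\in P$ therefore vanishes on the rest of $P$. ■

### 3.2 Convex and concave functions

Here the oblivious intervals of [Har06] can be replaced by small balls in a Hilbert-type metric.

**Theorem 3.2** *One can compute, in time $N^{O(d^2)}\varepsilon^{-O(d)}$, a weighted subset of $P=P_1+\dots+P_n$ of size $O(N^{O(d^2)}\varepsilon^{-d})$ that is an $\varepsilon$-coreset for both the convex and the concave non-negative functions on $\operatorname{conv}P$.*

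*Proof:* Work in the affine hull of $P$. Call $p,q$ *$\delta$-close* if $e^{-\delta}\ell(p)\le\ell(q)\le e^\delta\ell(p)$ for every affine function $\ell$ that is non-negative on $P$. By Farkas' lemma, it suffices to check $\ell=s^u$ for the outer facet normals $u$ of $\operatorname{conv}P$. There are $N^{O(d)}$ facets, as each is parallel to $d-1$ independent differences of input points.

On $P$, the value of $s^u$ is either zero or in $[s,ns]$ for one of the $N$ slacks $s$. Hence $\lfloor\delta^{-1}\ln s^u\rfloor$ takes $O(N^2/\delta)$ values, including $-\infty$. Group together the points that agree on these values for all facets. Points in a group are $\delta$-close. The groups are determined by an arrangement of $N^{O(d)}/\delta$ hyperplanes, so there are $O(N^{O(d^2)}\delta^{-d})$ of them.

Add the summands one at a time. After each addition, keep one point from each group of the current partial sum, with the total weight of the group. Closeness is preserved when the same element of the next summand is added to two points. Thus each $x\in P$, located at $p$, is finally represented by a point $q$ that is $n\delta$-close to $p$.

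Set $\delta=\varepsilon/(4n^2N)$ and $\lambda=2n\delta$. Then $|\ell(q)-\ell(p)|\le\lambda\ell(p)$ for all $\ell$ as above, so both points $z^\pm=p\pm(q-p)/\lambda$ lie in $\operatorname{conv}P$.

If $f$ is concave, then $q=(1-\lambda)p+\lambda z^+$ gives $f(q)\ge(1-\lambda)f(p)$. The same holds with $p$ and $q$ exchanged, which settles this case.

If $f$ is convex, let $f^*(x)$ be its maximum over the tuples that differ from $x$ in at most one coordinate. Then $\sum_xf^*(x)\le Nf(P)$. Write $z\in\operatorname{conv}P$ as $\sum_i z_i$ with $z_i\in\operatorname{conv}P_i$. The point $p+(z-p)/n$ is the average of the points $p+z_i-x_i$, so $f$ is at most $f^*(x)$ there. Taking $z=z^\pm$ gives
$$f\big(p\pm(q-p)\big)\le f(p)+n\lambda f^*(x).$$
Since also $f(q)\ge2f(p)-f(2p-q)$, we get $|f(q)-f(p)|\le n\lambda f^*(x)$. The total error is at most $n\lambda Nf(P)\le\varepsilon f(P)$. ■

This argument relies on continuity. A quasi-convex function can jump, so it calls for a different idea.

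## 4 Covering by few halfspaces

In this section $P$ is an arbitrary finite multiset in $\mathbb R^d$.

**Definition 4.1 (Cover number.)** Let $m_\varepsilon(P)$ be the smallest $m$ such that every family of halfspaces has at most $m$ members that cover at least a $1-\varepsilon$ fraction of the points of $P$ covered by the whole family.

On the line $m_\varepsilon\le2$. For distinct points on a circle it is $\lceil(1-\varepsilon)|P|\rceil$.

Let $\operatorname{depth}(p)$ be the minimum of $P(h)$ over halfspaces $h\ni p$, and let $H(P)=\sum_p1/\operatorname{depth}(p)$. For a weighted set, the numerator is $w(p)$. Write $m=m_\varepsilon(P)$.

**Lemma 4.2** $H(P)=O(m\log|P|)$.

*Proof:* The halfspaces with fewer than $2^{j+1}$ points cover at most $2m\cdot2^{j+1}$ points in total. So the points with depth in $[2^j,2^{j+1})$ contribute at most $4m$. ■

**Lemma 4.3** *Let $K$ be convex, with $w=P(K^c)>0$. There are a union $W^-$ of at most $m$ halfspaces, and a set $R\subseteq P$ of size at most $t=O(\varepsilon^{-1}m^2\log^2|P|)$, such that, for $W^+=(\operatorname{conv}R)^c$,*
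$$P\cap W^-\subseteq P\setminus K\subseteq P\cap W^+,\qquad P(W^-)\ge(1-\varepsilon)w,\qquad P(W^+)\le(1+4\varepsilon)w.$$

*Proof:* Let $Q=P\cap K$. The halfspaces that miss $Q$ cover exactly the points of $P\setminus K$. Definition 4.1, applied to them, gives $W^-$.

Call a halfspace *light* if it contains at most $\varepsilon w/m$ points of $Q$. Any $m$ light halfspaces cover at most $(1+\varepsilon)w$ points of $P$. Therefore all of them together cover at most $\frac{1+\varepsilon}{1-\varepsilon}w\le(1+4\varepsilon)w$ points.

If $h$ is not light and $k=Q(h)$, then every point of $P$ in $h$ has depth at most $w+k$. Hence
$$\sum_{p\in Q\cap h}\frac1{\operatorname{depth}(p)}\ge\frac{k}{w+k}\ge\frac{\varepsilon}{2m}.$$
Halfspaces cut $O(|P|^d)$ different subsets from $P$. So with positive probability, a sample $R$ of $O(\varepsilon^{-1}mH(P)\log|P|)$ points of $Q$, drawn in proportion to $1/\operatorname{depth}$, meets every halfspace that is not light. (If $Q$ is empty, take $R$ empty.) A point of $W^+$ lies in a halfspace that misses $R$, and such a halfspace is light. ■

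**Theorem 4.4** *Every $(\varepsilon/2)$-coreset of $P$ for $\mathcal F_{\rm qc}$ has at least $m_\varepsilon(P)$ points. Conversely, there is a $7\varepsilon$-coreset of size $O(\varepsilon^{-3}m_\varepsilon(P)^3\log^4|P|)$.*

*Proof:* Let $S$ be an $(\varepsilon/2)$-coreset, and let $W$ be the union of a family of halfspaces. For each point of $S\cap W$ pick a member containing it, and let $W'$ be the union of these. Both $W$ and $W'$ have convex complements, and $S(W')=S(W)$. Thus
$$P(W')\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\,P(W)\ge(1-\varepsilon)P(W).$$

For the converse we use sensitivity sampling [LS10]. Keep each $p$ independently with probability $\min(1,L/\operatorname{depth}(p))$, and give it the reciprocal weight. If $W$ is a union of open or closed halfspaces, then its points have depth at most $P(W)$. Each random term of $S(W)$ is therefore at most $P(W)/L$. By Bernstein's inequality,
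$$|S(W)-P(W)|\le\varepsilon P(W)\tag{1}$$
fails with probability at most $2\exp(-L\varepsilon^2/3)$.

The regions $W^\pm$ of Lemma 4.3 cut only $\exp(O(t\log|P|))$ subsets from $P$. So for $L=O(\varepsilon^{-2}t\log|P|)$, some outcome has size $O(LH(P))$ and satisfies (1) for all of them. Then
$$(1-\varepsilon)^2P(K^c)\le S(K^c)\le(1+\varepsilon)(1+4\varepsilon)P(K^c)\tag{2}$$
for every convex $K$. (If $P(K^c)=0$ this is trivial, since $S\subseteq P$.) ■

## 5 Thin sets

**Definition 5.1 (Thin set.)** A multiset $A\subseteq\mathbb R^d$ is *$\tau$-thin* if each of its points lies in a halfspace that contains at most $\tau$ points of $A$.

The $1$-thin sets are the sets in convex position, and a subset of a $\tau$-thin set is $\tau$-thin. We show that thin subsets of sums are small. From here on,
$$r=2d(d+1)\qquad\text{and}\qquad c=2^{-r-2}.$$

### 5.1 Cubes and containers

The first lemma uses the rounding argument of Bárány and Grinberg [BG81].

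**Lemma 5.2** *For every affine map $\pi:\mathbb R^r\to\mathbb R^d$ there is $s\in\{-1,1\}^r$ such that $\pi(s)$ lies in the convex hull of the points $\pi(s')$, where $s'\in\{-1,1\}^r$ agrees with $s$ in at most $d$ coordinates.*

*Proof:* We may assume that $\pi$ is linear. Let $z$ be a vertex of the polytope $[-1,1]^r\cap\ker\pi$. The set $F=\{j:|z_j|<1\}$ has at most $d$ elements. Let $s_j=1$ if $z_j\ge0$, and $s_j=-1$ otherwise. The point $s-2z$ lies in $[-1,1]^r$, has the same image as $s$, and equals $-s$ outside $F$. So it is a convex combination of vertices that equal $-s$ outside $F$. ■

**Lemma 5.3** *Let $\Omega=\Omega_1+\dots+\Omega_r$ be a sum of finite multisets, let $A\subseteq\Omega$, and assign a halfspace $h_x\ni x$ to each $x\in A$. For $F\subseteq\{1,\dots,r\}$, choose $(x,y)$ uniformly among the pairs of tuples of $\Omega$ that agree on $F$, and let $q_F=\Pr[x\in A,\ y\in A\cap h_x]$. Then*
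$$\big(|A|/|\Omega|\big)^{2^r}\le2^r\sum_{|F|\le d}q_F.$$

*Proof:* Pick $a_j^{-1},a_j^{1}\in\Omega_j$ uniformly and independently for all $j$. For $s\in\{-1,1\}^r$, let $x^s=(a_1^{s_1},\dots,a_r^{s_r})$. All $2^r$ tuples lie in $A$ with probability at least $(|A|/|\Omega|)^{2^r}$. Indeed, double the coordinates one at a time. Each doubling asks for two conditionally independent copies of the previous event, so by Cauchy–Schwarz the new probability is at least the square of the old one.

Suppose this happens. The location of $x^s$ is affine in $s$. By Lemma 5.2, for some $s$ the halfspace assigned to $x^s$ contains some $x^{s'}$, where $s$ and $s'$ agree exactly on a set $F$ of size at most $d$. For fixed $s$ and $F$, the pair $(x^s,x^{s'})$ has the distribution that defines $q_F$. Now take a union bound. ■

We also need to replace the halfspaces $h_x$ by a short list of containers; compare [BKMS21].

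**Lemma 5.4** *Let $A$ be $\tau$-thin, and let $0<\delta\le1$ satisfy $\delta|A|\le\tau$. There are halfspaces $h_x\ni x$ and a partition of $A$ into $M=O(\delta^{-d-1})$ classes such that, for each class $B$, the set $B^*=\bigcup_{x\in B}(A\cap h_x)$ has at most $2\tau$ elements.*

*Proof:* Start with the halfspaces of Definition 5.1. Represent $\{\langle u,\cdot\rangle\ge b\}$ by the point $(u,b)\in\mathbb R^{d+1}$. Each $y\in A$ defines a hyperplane $\langle u,y\rangle=b$ in this space, and we apply (T1) to these hyperplanes. Perturb each $h_x$, keeping $A\cap h_x$ fixed, so that it is represented by an interior point of a simplex. Classify $x$ by this simplex.

Fix $x\in B$. A point of $B^*$ either lies in $h_x$, or has a hyperplane that meets the interior of the simplex. There are at most $\tau$ points of each kind. ■

### 5.2 Subset sums

We first treat the case where the bound does not depend on $n$ at all.

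**Theorem 5.5** *If $P$ is a sum of two-point sets, then every $\delta|P|$-thin subset of $P$ has $O(\delta^c|P|)$ elements.*

*Proof:* Assume $\delta\le1$, and apply Lemma 5.4 to the thin set $A$. Assign each summand independently to one of $r$ blocks, uniformly at random. Apply Lemma 5.3 to the sums of the blocks.

Averaged over the assignment, the pair defining $q_F$ is the pair of (T3) with $\rho=|F|/r\le1/(2d+2)$. Taking $q=4(d+1)$, we get
$$\mathbf E[q_F]\le\sum_B\Pr[B]^{1-1/q}(2\delta)^{1/2}\le M^{1/q}(2\delta)^{1/2}=O(\delta^{1/4}).$$
Thus $(|A|/|P|)^{2^r}=O(\delta^{1/4})$. ■

**Corollary 5.6** *A sum $P$ of any number of two-point sets has a weighted subset $S$ of size $O\big((1/\varepsilon)^{2^{O(d^2)}}\big)$ such that $|S(K)-P(K)|\le\varepsilon|P|$ for all convex $K$.*

*Proof:* Choose $\delta=\Theta(\varepsilon^{1/c})$ so that $\delta|P|$-thin subsets have at most $\varepsilon|P|/2$ elements. Pick halfspaces that miss $P\cap K$, as long as each covers more than $\delta|P|$ new points. The uncovered part of $P\setminus K$ is $\delta|P|$-thin. So is the part of $P\cap K$ outside the convex hull of a $\delta$-net of $P\cap K$ for halfspaces.

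Hence, on $P$, the set $K$ lies between two intersections of $\delta^{-O(d)}$ halfspaces, each differing from it in at most $\varepsilon|P|/2$ points. Let $S$ be an $(\varepsilon/2)$-approximation for all such intersections. ■

### 5.3 Sums along paths

Relative error forces us to look inside small caps of $P$, where the summands are no longer independent. We model these caps by paths.

A *layered graph* has layers $0,\dots,n$, a single source in layer $0$, and a single sink in layer $n$. Its edges go from one layer to the next, may be parallel, and are labeled by vectors in $\mathbb R^d$. A path is located at the sum of its labels.

**Theorem 5.7** *Let $D$ be the set of source-to-sink paths of a layered graph with at most $V$ vertices and at most $V$ edges. Every $\tau$-thin set $A\subseteq D$ satisfies $|A|=O(V^r\tau^c|D|^{1-c})$.*

*Proof:* Let $\alpha=|A|/|D|$ and $\delta=\tau/|D|$. We may assume $\alpha>0$ and $\delta\le1$. Take the halfspaces and the $M$ classes of Lemma 5.4. In place of hypercontractivity, we will cut the paths into $r$ pieces, none of which reveals much about the class.

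**Cleaning.** Let $D(v)$ be the number of paths from $v$ to the sink, and let $\beta=\alpha/(4V)$. An edge $v\to v'$ is *rare* if $D(v')<\beta D(v)$. At most $\beta|D|$ paths use a given rare edge. Call $x\in A$ *good* if it uses no rare edge and its class has at least $\alpha|D|/(4M)$ elements. At least half of $A$ is good.

**Cutting.** Let $x$ be good, with class $B$ and vertices $v_0,\dots,v_n$. Let $b_i(x)$ count the paths of $B$ that share the first $i$ edges of $x$, and put $\varphi_i=b_i(x)/D(v_i)$. Then
$$\frac{\alpha}{4M}\le\varphi_0\le1,\qquad\varphi_n=1,\qquad\varphi_i\le\varphi_{i-1}/\beta.$$
Let $i_0=0$ and $i_r=n$. For $0<j<r$, let $i_j$ be the first $i$ with $\varphi_i\ge\varphi_0^{1-j/r}$. These indices are non-decreasing, and $\varphi_0^{1-j/r}\le\varphi_{i_j}\le\varphi_0^{1-j/r}/\beta$ for all $j$. Consequently,
$$\frac{\varphi_{i_j}}{\varphi_{i_{j-1}}}\le\Lambda:=\Big(\frac{4M}\alpha\Big)^{1/r}\,\frac{4V}\alpha.\tag{3}$$

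Let $\alpha'=\alpha/(2V^{r-1})$. By the pigeonhole principle, there is a set $A'$ of at least $\alpha'|D|$ good paths with the same cut vertices $u_j=v_{i_j}$, and hence the same indices $i_j$. Let $\Omega_j$ be the set of paths from $u_{j-1}$ to $u_j$, consisting of the empty path if these coincide. For $\Omega=\Omega_1+\dots+\Omega_r$ we have $A'\subseteq\Omega\subseteq D$. In particular, $|A'|/|\Omega|\ge\alpha'$ and $|\Omega|\ge\alpha'|D|$.

**Counting pairs.** Fix a set $F$ with $|F|\le d$, a class $B$, and $y\in\Omega$. Let $X$ be the set of paths in $A'\cap B$ that agree with $y$ on the pieces indexed by $F$, and let $\Pi=\prod_{j\in F}|\Omega_j|$. We claim that
$$|X|\le|B|\,\Lambda^d/\Pi.\tag{4}$$

Reveal a uniformly random path of $B$ in $r$ stages, where stage $j$ ends at layer $i_j$. Let $j\in F$, and condition on any history before stage $j$. If the path can still end up in $X$, say as $x$, then the next piece has to be $y_j$. By (3), this has conditional probability
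$$\frac{b_{i_j}(x)}{b_{i_{j-1}}(x)}\le\Lambda\,\frac{D(u_j)}{D(u_{j-1})}\le\frac{\Lambda}{|\Omega_j|},$$
because $D(u_{j-1})\ge|\Omega_j|D(u_j)$. Multiplying over $j\in F$ proves (4).

Now apply Lemma 5.3 to $A'\subseteq\Omega$. If a pair $(x,y)$ contributes to $q_F$ and $x\in B$, then $y\in B^*$. By (4), at most $\sum_B2\tau|B|\Lambda^d/\Pi$ pairs contribute, out of $|\Omega|^2/\Pi$. Therefore
$$q_F\le\frac{2\tau|D|\Lambda^d}{|\Omega|^2}\le\frac{2\delta\Lambda^d}{\alpha'^2}.$$
Since $d(d+1)/r=1/2$ and $V/\alpha\le1/\alpha'$, we have $\Lambda^d=O(\delta^{-1/2}\alpha'^{\,-d-1})$. Lemma 5.3 now gives
$$\alpha'^{\,2^r+d+3}=O(\delta^{1/2}).$$
As $2^r+d+3\le2^{r+1}$, it follows that $\alpha'=O(\delta^c)$, and so $\alpha=O(V^r\delta^c)$. ■

## 6 Coreset for quasi-convex functions

We return to $P=P_1+\dots+P_n$. The next lemma is Dyer's rounding [Dye03], with the added observation that in fixed dimension it has only polynomially many outcomes.

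**Lemma 6.1** *There is a list of $O(N^{4d})$ pairs $(D,g)$, where $D\subseteq P$ is the path set of a layered graph of size $O(N^3)$ and $g$ is a halfspace, with the following property. For every halfspace $h$ that meets $P$, some pair satisfies*
$$P\cap h\subseteq D\subseteq P\cap g\qquad\text{and}\qquad P(g)\le(N+1)P(h).$$

*Proof:* For $u\ne0$, define the halfspaces $h_u=\{s^u\le n^2\}$ and $g_u=\{s^u\le n^2+n\}$. By moving $h$ slightly and scaling its normal, we may assume $h=h_u$.

A tuple in $g_u\setminus h_u$ has a coordinate of slack greater than $n$. Replacing it by an element of slack zero gives a tuple in $h_u$. Each tuple is obtained in this way at most $N$ times, so $P(g_u)\le(N+1)P(h_u)$.

Let $\bar s_i^u(a)=\min(\lfloor s_i^u(a)\rfloor,n^2+1)$ and $D_u=\{x:\sum_i\bar s^u_i(x_i)\le n^2\}$. Then $P\cap h_u\subseteq D_u\subseteq P\cap g_u$. Moreover, $D_u$ is the path set of the graph that records the running sum of the rounded slacks, with the last layer merged into a sink.

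The table of all the values $\bar s_i^u(a)$ depends only on which of the $O(N^4)$ inequalities $\langle u,b-a\rangle\ge j$ hold, where $a,b$ lie in the same summand and $1\le j\le n^2+1$. So there are $O(N^{4d})$ tables. For each table, choose $u$ realizing it with $P(h_u)$ smallest, and put $(D_u,g_u)$ on the list. ■

**Theorem 6.2** $m_\varepsilon(P)=O\big((N^{4d+3r+1}/\varepsilon)^{1/c}\big)$.

*Proof:* Consider a family of halfspaces that covers $w>0$ points of $P$. Pick members as long as each covers more than $\delta w$ new points. Fewer than $1/\delta$ are picked. The set $A$ of points covered by the family, but not by the picked members, is $\delta w$-thin.

Every member has at most $w$ points. So by Lemma 6.1, $A$ is covered by $O(N^{4d})$ path sets $D$, each with $|D|\le(N+1)w$. Applying Theorem 5.7 to each $A\cap D$ gives
$$|A|=O\big(N^{4d}\cdot N^{3r}\cdot(\delta w)^c\cdot(Nw)^{1-c}\big)=O(N^{4d+3r+1}\delta^c\,w).$$
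Choose $\delta$ so that this is at most $\varepsilon w$. ■

Together with Theorem 4.4, this already gives a coreset of polynomial size.

### 6.1 Computing the coreset

We compress after each summand, as the knapsack algorithms do, while keeping an invariant that involves only cells.

**Definition 6.3 (Sketch.)** A weighted set $S$ supported on $T$ is an *$\eta$-sketch* of $T$ if $|S(\Delta)-T(\Delta)|\le\eta\,T(h)$ whenever a cell $\Delta$ is contained in a halfspace $h$.

**Lemma 6.4** *Let $T$ be a weighted set whose depths fall into $J$ of the ranges $[2^j,2^{j+1})$. For $0<\gamma<1$, one can compute a $\gamma$-sketch of size $O(J(H(T)/\gamma)^3)$, in time polynomial in $|T|$ and $H(T)/\gamma$.*

*Proof:* The set $T_j$ of points with depth in $[2^j,2^{j+1})$ has weight at most $2^{j+1}H(T)$. Apply (T2) to it with parameter $\gamma/(4H(T))$, so that the error in any cell is at most $\gamma2^{j-1}$. A halfspace $h$ meets $T_j$ only if $2^j\le T(h)$. The errors in a cell inside $h$ thus add up to at most $\gamma T(h)$. ■

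**Theorem 6.5** *There is a constant $\kappa=2^{O(d^2)}$ such that, given multisets $P_1,\dots,P_n\subseteq\mathbb R^d$ of total size $N$, one can deterministically compute an $\varepsilon$-coreset of $P_1+\dots+P_n$ for $\mathcal F_{\rm qc}$. Both its size and the number of arithmetic operations are $O((N/\varepsilon)^\kappa)$.*

*Proof:* **Construction.** Let $\eta\le1/2$ be specified below, and let $\gamma=\eta/(2n)$. Start with $S_0=Q_0=\{0\}$. For $i=1,\dots,n$, form $T_i=S_{i-1}+P_i$, where each point inherits its weight from $S_{i-1}$. Let $S_i$ be the $\gamma$-sketch of $T_i$ from Lemma 6.4. Output $S=S_n$.

We claim that $S_i$ is a $2\gamma i$-sketch of $Q_i=P_1+\dots+P_i$. We have $T_i(X)=\sum_{a\in P_i}S_{i-1}(X-a)$, and the same identity relates $Q_i$ to $Q_{i-1}$. Since cells and halfspaces are closed under translation, $T_i$ is by induction a $2\gamma(i-1)$-sketch of $Q_i$. Taking $\Delta=h$ gives
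$$Q_i(h)/2\le T_i(h)\le2Q_i(h).\tag{5}$$
So passing from $T_i$ to $S_i$ adds an error of at most $2\gamma Q_i(h)$, which proves the claim.

**Size.** By (5), the depths in $T_i$ lie between $1/2$ and $2^{N+1}$, so $J=O(N)$. Let $h$ realize the depth of a point $p$ of $T_i$. By Lemma 6.1 for $Q_i$ and by (5), some listed halfspace $g\ni p$ has $T_i(g)\le4(N+1)T_i(h)$. The points assigned to one $g$ therefore contribute at most $4(N+1)$ to $H(T_i)$. Hence $H(T_i)=O(N^{4d+1})$, and all sizes and running times are $(N/\eta)^{\operatorname{poly}(d)}$.

**Correctness.** Let $W$ be a union of $k$ halfspaces. Triangulate their arrangement, inside a large simplex containing $P$, into $O(k^d)$ relatively open simplices. Each of these is a cell, and is either disjoint from $W$ or contained in one of the $k$ halfspaces. Since $S$ is an $\eta$-sketch of $P$,
$$|S(W)-P(W)|=O(k^d\eta)\,P(W).$$

On $P$, each region $W^\pm$ of Lemma 4.3 coincides with a union of $O(t^d)$ halfspaces. So for a small enough $\eta=\Theta(\varepsilon/t^{d^2})$, inequality (1) holds for all these regions, and (2) shows that $S$ is a $7\varepsilon$-coreset. By Theorem 6.2, we can take $t=O\big((N/\varepsilon)^{2^{O(d^2)}}\big)$. Finally, replace $\varepsilon$ by $\varepsilon/7$. ■

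For rational input the algorithm is also polynomial in the bit model. Its points are sums of input points, and each round adds only polynomially many bits to a common denominator of the weights.

### 6.2 Lower bounds

Every vertex of $\operatorname{conv}P$ must be in the coreset, already for convex functions, as the positive part of a separating affine function shows. A sum of $n$ generic segments has $\Theta(n^{d-1})$ vertices, so $\kappa\ge d-1$.

Similarly, Theorem 6.5 does not extend to the path sums of Section 5.3. In the plane, the paths of a layered graph of size $V$ can have $V^{\Omega(\log V)}$ extreme points [Car83, MS01].

### 6.3 Applications

**Theorem 6.6** *Let $X_1,\dots,X_n$ be independent, finitely supported random vectors in $\mathbb R^d$, all of whose atoms have probability at least $p_0$. In deterministic time polynomial in $n/(p_0\varepsilon)$, one can compute a weighted set $S$ such that*
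$$f(S)=(1\pm\varepsilon)\,\mathbf E\big[f(X_1+\dots+X_n)\big]\qquad\text{for all }f\in\mathcal F_{\rm qc}.$$

*Proof:* Let $k=\lceil10n/(p_0\varepsilon)\rceil$, and replace each atom of probability $p$ by $\lceil pk\rceil$ copies. Under the uniform distributions on these multisets, the probability of each joint outcome changes by a factor of at most $(1+1/(p_0k))^n\le e^{\varepsilon/10}$, in either direction. Apply Theorem 6.5 with $\varepsilon/2$, and divide the weights by $|P|$. ■

In particular, given $v_1,\dots,v_n\in\mathbb R^d$ and a membership oracle for a convex set $K$, we obtain a deterministic FPTAS for
$$\Big|\Big\{x\in\{0,1\}^n:\ \sum_ix_iv_i\notin K\Big\}\Big|.$$
The query points do not depend on $K$. One set $S$ gives every tail probability, however small, and every positive moment of the distance from the sum to any convex set, in any norm.

The corresponding count for the *inside* of $K$ is NP-hard to approximate already for $d=1$, since deciding whether it is zero includes subset sum.

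## 7 Conclusions

For subset sums, the logarithmic coreset of [Har06] has a polylogarithmic analogue in every fixed dimension. For general point sets, the cover number determines the coreset size up to a polynomial.

Our exponent is not shown to be tight: we only have $d-1\le\kappa\le2^{O(d^2)}$. The exponential loss comes from the cubes of Lemma 5.3, and Theorem 3.2 avoids it for convex functions. We do not know whether $\kappa$ can be made polynomial in $d$. It is also open whether the dependence on $1/p_0$ in Theorem 6.6 can be reduced to a dependence on $\log(1/p_0)$.
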